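# Optimal Error of Linear Time-invariant Output Synchronization from Noisy Leader and Follower Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately linear time-invariant (LTI) protocols can synchronize a heterogeneous multi-agent system (MAS) when every agent, including the leader, is known only through offline data with polytopic noise. The leader has simple poles on the unit circle, and the followers are stabilizable and nonresonant. The noise samples are interior to their polytopes, and online measurements are noise-free. If the leader has a nonreal pole and all data have noise level $\varepsilon\to0$, the least worst-case error is
$$\varepsilon^{(1+o(1))/(\kappa\varepsilon)}.$$
The constant $\kappa$ is given by linear programs over the leader's data polytope and by the followers' unstable zeros. The error is thus positive, but smaller than every power of the noise. The lower bound covers centralized protocols of any order, and a distributed protocol designed by two convex programs attains the exponent. We also determine, up to constant factors, how the exponent depends on the controller order. For single-output followers with fixed data, we prove a dichotomy: the optimal relative error either stays at least $1/\sqrt2$, or decays exponentially in the reciprocal of the leader's frequency uncertainty.

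## I. Introduction

Output synchronization asks followers with different dynamics to reproduce the output of a leader. Its model-based solution rests on the internal model principle, which places a copy of the leader's dynamics in every follower's loop [1], [2].

Data-driven methods have removed the need for follower models. The design in [3] assumes that the process noise in the experiment is known. Li et al. [4] allow unknown polytopic noise and bound the ultimate tracking error by a polytope that scales with the noise. Liu et al. [5] obtain zero error from noisy data by stabilizing each follower together with an internal model. See also [6] for input-output data.

The designs in [3]–[5] retain one exact model, that of the leader. If the leader is also known only through noisy data, its frequencies range over intervals, and no finite internal model contains them all. The question behind [4] then arises again: how large an error does the noise force?

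Two lines of work address uncertain frequencies. Adaptive internal models estimate them online and can achieve asymptotic tracking by nonlinear feedback [7], [8]. Robust repetitive control keeps the controller linear and widens its notches, with trade-offs computed for a prescribed sensitivity peak [9], [10]. These trade-offs are instances of the waterbed effect [11]–[13]. To our knowledge, the least error over all LTI protocols has not been determined when the only constraint is stability of the systems consistent with the data.

The contributions are as follows.

- **c1)** We prove a nonasymptotic lower bound for all stabilizing LTI protocols, in terms of the uncertainty in one follower's output matrix and a harmonic measure of the consistent frequencies (Theorem 1).
- **c2)** For small noise and nonresonant followers, we match its exponent by a distributed convex design (Theorem 2). For a leader with a nonreal pole, this gives the law in the abstract (Theorem 3) and its dependence on controller order (Theorem 4).
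- **c3)** For fixed follower data, we show that any robust internal-model controller can be extended to give an exponentially small error as the frequency uncertainty shrinks. For single-output followers, the only alternative to such decay is a relative error of at least $1/\sqrt2$ (Theorem 5).

The proofs use the Poisson inequality as in [11]–[13], Tannenbaum's conformal treatment of real gain uncertainty [14], and the controller structure of [15].

*Notation.* The unit circle is $\mathbb T$. The mean of a function over $\mathbb T$ is $\langle\cdot\rangle$, and $|\Omega|$ is arc length normalized by $|\mathbb T|=1$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the supremum on $\mathbb T$. "Symmetric" means invariant under complex conjugation.

Filters are written in $z$ or in $s=1/z$. The class $\mathbb A$ consists of functions that are continuous for $|s|\le1$, holomorphic for $|s|<1$, and have real Taylor coefficients. By Fejér's theorem, they are uniform limits of real finite impulse response (FIR) filters.

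Throughout, $L=\ln(1/\varepsilon)$. The positive constants $c,\bar c$ may change from line to line, but do not depend on $\varepsilon$, on the frequency set, or on the controller order.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

A directed graph connects a leader, indexed by $0$, and followers $1,\dots,N$. A message takes one time step to cross an edge.

**Assumption 1 (Communication topology).** The graph has a spanning tree rooted at the leader.

Fix such a tree, and let $d_i\ge1$ be the depth of follower $i$. Relaying the leader's output along the tree supplies follower $i$ with $y_0(t-d_i)$ at time $t$.

### B. Output Synchronization of Discrete-time MASs

The agents obey
$$x_i(t+1)=\bar A_ix_i(t)+\bar B_iu_i(t),\qquad y_i(t)=\bar C_ix_i(t),$$
$$x_0(t+1)=\bar Sx_0(t),\qquad y_0(t)=\bar Hx_0(t),$$
where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{p_i}$ and $y_i\in\mathbb R^q$. All these matrices are unknown. The tracking errors are $e_i=y_i-y_0$.

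**Assumption 2 (Oscillating leader).** The pair $(\bar S,\bar H)$ is observable, and the eigenvalues of $\bar S$ are simple and lie on $\mathbb T$.

Denote these eigenvalues by $\Lambda=\{\lambda_1,\dots,\lambda_{n_0}\}$. A *zero* of a model $\theta=(A,B,C)$ is a point $z$ at which
$$\begin{bmatrix}zI-A&-B\\ C&0\end{bmatrix}\tag{1}$$
does not have full row rank. Let $\mathcal Z(\theta)$ consist of $\infty$ and the zeros with $|z|>1$.

**Assumption 3 (Stabilizability and nonresonance).** Each true follower $\bar\theta_i=(\bar A_i,\bar B_i,\bar C_i)$ is stabilizable and has no zero in $\Lambda$.

The set $\mathcal Z_*=\bigcup_i\mathcal Z(\bar\theta_i)$ is then finite. Followers may be unstable, nonminimum phase or overactuated, and may have zeros elsewhere on $\mathbb T$.

### C. Pre-collecting Noisy Data

An offline experiment on each agent gives state, input and output matrices satisfying
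$$X_{i+}=\bar A_iX_i+\bar B_iU_i+W_i,\qquad Y_i=\bar C_iX_i+V_i,$$
$$X_{0+}=\bar SX_0+W_0,\qquad Y_0=\bar HX_0+V_0.$$

**Assumption 4 (Polytopic noise).** Every column of $W_i$ and of $V_i$ lies in the interior of a known polytope, $\varepsilon_i\mathcal P_{w_i}$ and $\varepsilon_i\mathcal P_{v_i}$ respectively.

**Assumption 5 (Data richness).** The matrices $X_0$ and $[X_i^\top\ U_i^\top]^\top$ have full row rank.

For $i\ge1$, let $\Sigma_i$ be the set of models whose residual columns all lie in the noise polytopes. It is a compact polytope. Let $\Sigma_0$ be the set of consistent pairs $(S,H)$ that satisfy Assumption 2. The set of *consistent frequencies* is
$$\Omega=\{\lambda\in\mathbb T:\lambda\text{ is an eigenvalue of }S\text{ for some }(S,H)\in\Sigma_0\}.$$
It is symmetric and semialgebraic, hence a finite union of arcs and points.

An agent is in the *small-noise regime* if $\varepsilon_i=\varepsilon\to0$ while the following remain fixed: the length, initial state and inputs of its experiment, and the matrices $\bar W_i=W_i/\varepsilon$ and $\bar V_i=V_i/\varepsilon$. The limiting noise-free data are also required to satisfy Assumption 5.

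In this regime, Assumptions 4 and 5 give, for each follower,
$$\{\theta:\|\theta-\bar\theta_i\|\le c\varepsilon\}\subseteq\Sigma_i\subseteq\{\theta:\|\theta-\bar\theta_i\|\le\bar c\varepsilon\}.\tag{2}$$

### D. Problem Statement

A *protocol* is a real finite-dimensional LTI system that generates all inputs from the states and outputs of all agents, including the leader. It is *distributed* if follower $i$ uses only $x_i$, $y_i$ and the relayed leader output. It is *admissible* if its interconnection with the followers is Schur stable for every choice of $\theta_i\in\Sigma_i$.

The *error* of an admissible protocol is the least $\Delta$ such that
$$\limsup_{t\to\infty}\|e_i(t)\|\le\Delta\,\sup_t\|y_0(t)\|$$
for all $i$, all consistent leaders and followers, and all initial states.

**Problem 1 (Optimal data-driven synchronization).** Determine the infimum $\Delta^*$ of the error over admissible protocols, and approach it by a distributed design.

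## III. Distributed Data-driven Output Synchronization with an Unknown Leader

We first describe the frequency set, then derive a lower bound, and then construct protocols with the same exponent.

### A. Data-based Representation of the Leader's Frequencies

For $|z|>1$, define
$$\psi_z(\lambda)=\frac{|z|^2-1}{|z-\lambda|^2},\qquad \psi_\infty=1,\qquad \omega(z)=\langle\mathbf 1_\Omega\psi_z\rangle,\qquad \omega_*=\max_{z\in\mathcal Z_*}\omega(z).$$
Thus $\omega(z)\in[0,1]$ is the harmonic measure of $\Omega$ seen from $z$, and $\omega(\infty)=|\Omega|$.

Suppose the leader is in the small-noise regime, with limiting state data $X_0^\circ$. Let $\mathbf l_j,\mathbf r_j$ be left and right eigenvectors of $\bar S$ for $\lambda_j$, with $\mathbf l_j^*\mathbf r_j=1$. For real matrices $\Xi$, put $\varphi_j(\Xi)=\mathbf l_j^*\Xi\mathbf r_j/\lambda_j$ and
$$\mathcal U=\{\Xi:\text{the columns of }\bar W_0-\Xi X_0^\circ\text{ lie in }\mathcal P_{w_0},\ \operatorname{Re}\varphi_j(\Xi)=0\ \forall j\}.$$
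Two linear programs per eigenvalue give
$$\ell_j=\max_{\mathcal U}\operatorname{Im}\varphi_j-\min_{\mathcal U}\operatorname{Im}\varphi_j,\qquad 
\kappa=\max_{z\in\mathcal Z_*}\frac1{2\pi}\sum_{j=1}^{n_0}\ell_j\psi_z(\lambda_j).\tag{3}$$

**Lemma 1 (Consistent frequencies).** *Under Assumptions 2–5, suppose the leader is in the small-noise regime and has a nonreal eigenvalue. Then $\kappa>0$ and $\omega_*=\kappa\varepsilon+o(\varepsilon)$. Moreover, $\Omega$ lies within distance $\bar c\varepsilon$ of $\Lambda$ and contains an arc of length $c\varepsilon$.*

*Proof.* Write a consistent matrix as $S=\bar S+\varepsilon\Xi$. Consistency means that the columns of $\bar W_0-\Xi X_0$ lie in $\mathcal P_{w_0}$, so $\Xi$ is uniformly bounded. The eigenvalue of $S$ near $\lambda_j$ is
$$\lambda_j\exp\big(\varepsilon\varphi_j(\Xi)+O(\varepsilon^2)\big).$$
If all eigenvalues lie on $\mathbb T$, every limit point of $\Xi$ as $\varepsilon\to0$ belongs to $\mathcal U$. The part of $\Omega$ near $\lambda_j$ therefore lies in an arc of angle $\varepsilon\ell_j+o(\varepsilon)$.

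Conversely, fix $\delta\in(0,1)$. Take a segment joining a minimizer and a maximizer in (3), and scale it by $1-\delta$. The columns of $\bar W_0$ are interior, so the noise constraints hold on this segment with a slack independent of small $\varepsilon$.

Along the segment, the eigenvalues of $\bar S+\varepsilon\Xi$ have modulus $1+O(\varepsilon^2)$. Divide each by its modulus, keeping the spectral projections. The resulting matrix is real and has moved by $O(\varepsilon^2)$, so together with $\bar H$ it belongs to $\Sigma_0$. By continuity, $\Omega$ contains an arc of angle $(1-\delta)\varepsilon\ell_j-O(\varepsilon^2)$ near $\lambda_j$. Integrating $\psi_z$ and letting $\delta\to0$ gives the expansion.

Finally, if $\lambda_j$ is nonreal, $\mathcal U$ contains all small multiples of $\operatorname{Re}(\mathrm i\lambda_j\mathbf r_j\mathbf l_j^*)$. Hence $\ell_j>0$. ∎

### B. A Lower Bound for All Protocols

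A model $(A,B,C)\in\Sigma_i$ has *output margin* $\eta\in(0,1/2]$ if
$$(A,B,(I+M)C)\in\Sigma_i\quad\text{for all real }M\text{ with }\|M\|\le\eta.$$
By Assumption 4, every true follower has a positive output margin. In the small-noise regime, (2) allows $\eta=c\varepsilon$.

Fix such a model $\theta$, consistent models for the other followers, and an admissible protocol. Inject a signal $v$ by setting $y_i=Cx_i+v$, and let $T(z)$ be the closed-loop transfer matrix from $v$ to $y_i$. Define the slit plane
$$\mathcal D=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$

**Lemma 2 (Constraints on the sensitivity).** *If the protocol has error $\Delta$, then:*

1. *$T(z)$ has the eigenvalue $1$ for every $z\in\mathcal Z(\theta)$.*
2. *For $|z|\ge1$, the spectrum of $\eta(T(z)-I)$ and the number $\eta(T_{11}(z)-1)$ lie in $\mathcal D$.*
3. *If $\Delta\le1/4$, then $\eta\|T(\lambda)\|\le17\Delta$ on $\Omega$.*

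*Proof.* 1) The responses $\mathsf X,\mathsf U$ of $x_i,u_i$ to $v$ satisfy $(zI-A)\mathsf X=B\mathsf U$ and $T=I+C\mathsf X$. In particular, $T(\infty)=I$. At a finite zero, let $[a^*\ b^*]\ne0$ annihilate (1). Then $b^*C\mathsf X=0$, so $b^*T=b^*$. Also $b\ne0$, because admissibility makes $(A,B)$ stabilizable.

2) Replacing $C$ by $(I+M)C$ multiplies the closed-loop characteristic polynomial by $\det(I-M(T-I))$. This factor cannot vanish for $|z|\ge1$. Apply this with $M=\delta I$ and with $M=\operatorname{diag}(\delta,0,\dots,0)$, for all real $|\delta|\le\eta$.

3) For $\lambda\in\Omega$, choose a consistent leader with a complex mode whose output is $h\lambda^t$, $\|h\|=1$. Observability makes this possible. Let $y^M\lambda^t$ be the steady-state output of follower $i$ when its output matrix is $(I+M)C$.

For nonreal $\lambda$, the mean square of $\operatorname{Re}((y^M-h)\lambda^t)$ is $\|y^M-h\|^2/2$. For real $\lambda$, the mode can be taken real. In both cases,
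$$\|y^M-h\|\le\sqrt2\,\Delta.\tag{4}$$

Choose a real unit vector $b$ with $|b^\top h|\ge1/\sqrt2$. For any real unit vector $a$, put $\delta=2\eta/3$ and $M=(I-\delta ab^\top)^{-1}-I$. Then $\|M\|\le\eta$, and this perturbation is equivalent to injecting $v=\delta ab^\top y_i$. Consequently,
$$y^M-y^0=\delta\,(b^\top y^M)\,T(\lambda)a.$$
By (4), the left side has norm at most $2\sqrt2\Delta$, while $|b^\top y^M|\ge1/(2\sqrt2)$. Thus $\eta\|T(\lambda)a\|\le12\Delta$. Passing to complex unit vectors costs at most $\sqrt2$, and $12\sqrt2<17$. ∎

We use Vesentini's theorem [16]: the logarithm of the spectral radius of a holomorphic matrix function is subharmonic.

**Theorem 1.** *Suppose $|\Omega|>0$ and some $\theta\in\Sigma_i$ has output margin $\eta$. For every $z\in\mathcal Z(\theta)$,*
$$\Delta^*\ge\frac1{34}\,\alpha^{1/\omega(z)},\qquad \alpha=\frac{\eta}{1+\sqrt{1-\eta^2}}\ge\frac\eta2.\tag{5}$$

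*Proof.* It suffices to consider a protocol with $\Delta\le1/4$. The function $f(w)=w/(1+\sqrt{1-w^2})$ maps $\mathcal D$ conformally onto the unit disc, with inverse $w=2f/(1+f^2)$. Set
$$\phi(\tau)=\frac{f(\eta(\tau-1))+\alpha}{1+\alpha f(\eta(\tau-1))}.\tag{6}$$
Then $|\phi|<1$, $\phi(0)=0$ and $\phi(1)=\alpha$.

The domain of $\phi$ contains the disc $|\tau|<1/\eta-1$. On that disc, the Schwarz lemma gives $|\phi(\tau)|\le2\eta|\tau|$. The same inequality is trivial on the rest of the domain.

By part 2 of Lemma 2, the matrix function $\phi(T(\cdot))$ is holomorphic on and outside $\mathbb T$, including at infinity. Its spectral radius is below $1$ on $\mathbb T$. By parts 3 and 1, it is at most $34\Delta$ on $\Omega$ and at least $\alpha$ at $z$. The Poisson inequality for its logarithm gives $\alpha\le(34\Delta)^{\omega(z)}$. ∎

Theorem 1 assumes no bound on any closed-loop gain. With such a bound, the argument extends to time-varying protocols.

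**Corollary 1.** *In the setting of Theorem 1, consider a linear time-varying protocol with bounded coefficients that uniformly exponentially stabilizes every consistent network. If its peak-to-peak gain from $v$ to $y_i$ at $\theta$ is at most $G$, its error satisfies*
$$\Delta\ge\frac{(\sqrt2G)^{1-1/\omega(z)}}{9(G+1/\eta)}.$$

*Proof.* Let $T(t,t-k)$ be the response kernel, and let $\operatorname{LIM}$ be a Banach limit in $t$. Define
$$\bar T(z)=\sum_{k\ge0}z^{-k}\operatorname{LIM}T(t,t-k).$$
Uniform exponential decay shows that, for $\lambda\in\mathbb T$, $\bar T(\lambda)a$ is the Banach limit of $\lambda^{-t}$ times the response to $a\lambda^t$. Thus $\|\bar T\|_\infty\le\sqrt2G$. By shift invariance, the averaged state and input kernels satisfy the plant equation. The proof of part 1 of Lemma 2 then gives $\|\bar T(z)\|\ge1$.

In the proof of part 3, the tracking errors for the complex mode have limit superior at most $\sqrt2\Delta$. The injected signal is $\delta a(b^\top h)\lambda^t$ plus a term with limit superior at most $\sqrt2\delta\Delta$. Hence
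$$\frac{\delta}{\sqrt2}\|\bar T(\lambda)a\|\le2\sqrt2\Delta+2G\delta\Delta.$$
It follows that $\|\bar T\|\le9(G+1/\eta)\Delta$ on $\Omega$. Apply the Poisson inequality to $\ln\|\bar T\|$. ∎

### C. Controller Design and Output Synchronization Analysis

The followers are treated separately, so we omit the index $i$. Suppose a local LTI controller stabilizes every $\theta\in\Sigma$ and has an auxiliary input $r$. Let $P_\theta$ be the resulting transfer matrix from $r$ to $y$. For real, stable, proper rational filters $\hat P,Q,F$, use the structure of [15]:
$$r=z^{-d}\big[Fy_0-Q(y-\hat Pr)\big].\tag{7}$$
This protocol is distributed. Write
$$\tilde P_\theta=P_\theta-\hat P,\qquad E_Q=I-z^{-d}\hat PQ,\qquad E_F=I-z^{-d}\hat PF.$$

**Lemma 3 (Tracking error bound).** *If $\|\tilde P_\theta Q\|_\infty\le\gamma<1$ on $\Sigma$, then (7) stabilizes every model in $\Sigma$. The follower's error is at most*
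$$n_0\sup_{\theta\in\Sigma,\ \lambda\in\Omega}\left(\|E_F(\lambda)\|+\frac{\|E_Q(\lambda)\|\,\|\tilde P_\theta(\lambda)F(\lambda)\|}{1-\gamma}\right).\tag{8}$$
*For $F=Q$, this is at most $n_0\sup_\Omega\|E_Q\|/(1-\gamma)$.*

*Proof.* All components are stable. By the maximum principle, the return difference $I+z^{-d}\tilde P_\theta Q$ is invertible for $|z|\ge1$. This proves stability. Solving (7) gives
$$e=\big[E_Q(I+z^{-d}\tilde P_\theta Q)^{-1}z^{-d}\tilde P_\theta F-E_F\big]y_0.$$
The signal $y_0$ is a sum of at most $n_0$ modes $h\lambda^t$ with distinct $\lambda\in\Omega$. Each $h$ is the time average of $\lambda^{-t}y_0(t)$, so $\|h\|\le\sup_t\|y_0(t)\|$. Summing over the modes proves (8). ∎

The next lemma corrects a desired sensitivity so that it respects the follower's zeros and delays. The zeros may be repeated or lie on $\mathbb T$.

**Lemma 4 (Interpolation at the zeros).** *Fix a real polynomial $a(s)$ of degree $m\ge1$ with all roots in $|s|\le1$, and discs of a fixed radius centered at these roots. Let $L\ge1$, and let $\sigma\in\mathbb A$ satisfy $\|\sigma\|_\infty\le1$. Suppose that:*

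- *$\sigma$ extends holomorphically and without zeros to these discs, with $|\sigma'/\sigma|\le\bar cL$ there;*
- *$|\sigma|\ge1/\Gamma$ at every root of $a$.*

*Then there are a real polynomial $g$ of degree less than $m$ and a function $b\in\mathbb A$ such that*
$$1-\sigma g=ab,\qquad \|g\|_\infty+\|b\|_\infty\le\bar cL^{2m}\Gamma.$$

*Proof.* Take disjoint closed discs of radius $c/L$ around the roots. On each, $|\sigma|$ is within a constant factor of its value at the center. Cauchy's estimate therefore bounds the derivatives of $1/\sigma$ of orders $0,\dots,m-1$ at the roots by $\bar cL^{m-1}\Gamma$.

Let $g$ be the Hermite interpolant of $1/\sigma$ at the roots, with their multiplicities. It is real, and its coefficients obey the same bound.

Let $\mathcal V$ be the union of the small discs and the closed unit disc. The function $b=(1-\sigma g)/a$ is continuous on $\mathcal V$ and holomorphic inside. On $\partial\mathcal V$, we have $|1-\sigma g|\le\bar cL^{m-1}\Gamma$ and $|a|\ge cL^{-m}$. The maximum principle completes the proof. ∎

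**Algorithm 1: Distributed synchronization with an unknown leader**

Given $\Omega$, each follower performs the following steps.

1. Choose any $\hat\theta\in\Sigma$. Let $K$ be its linear-quadratic regulator gain for identity weights, and set $u=Kx+r$.
2. Set $\hat P=P_{\hat\theta}$ and $\varrho=\max_{\theta\in\Sigma}\|P_\theta-\hat P\|_\infty$.
3. Over real FIR filters $Q$ with $\varrho\|Q\|_\infty\le1/2$, minimize $\sup_\Omega\|E_Q\|$ to within a factor of two. Call the attained value $\beta$.
4. Over real FIR filters $F$, minimize $\sup_\Omega(\|E_F\|+2\varrho\beta\|F\|)$ to within a factor of two.
5. Apply (7).

Denote the error of the resulting protocol by $\Delta_{\rm alg}$.

**Theorem 2.** *Let Assumptions 1–5 hold, with the followers in the small-noise regime. Fix a symmetric closed set $\mathbb K\subsetneq\mathbb T$ that contains no zero of a true follower. There are positive constants $c,\bar c,\bar m,\bar\varepsilon$ with the following property. For all $\varepsilon<\bar\varepsilon$ and all leader data with $\Omega\subseteq\mathbb K$ and $|\Omega|>0$, Algorithm 1 gives an admissible protocol, and*
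$$(c\varepsilon)^{1/\omega_*}\le\Delta^*\le\Delta_{\rm alg}\le(\bar c\,\varepsilon L^{\bar m})^{1/\omega_*}.\tag{9}$$

*Proof.* For the lower bound, apply Theorem 1 to a true follower and a zero that attain $\omega_*$, with $\eta=c\varepsilon$. The factor $1/34$ can be absorbed into $c$ because $\omega_*\le1$. For the upper bound, we exhibit feasible filters in Steps 3 and 4.

*A right inverse.* The regulator gain depends smoothly on the model near a stabilizable pair. Let $\bar K$ be the gain of the true follower, and put $\bar P=\bar C(zI-\bar A-\bar B\bar K)^{-1}\bar B$. By (2), for small $\varepsilon$ the gain $K$ stabilizes all of $\Sigma$, and
$$\|P_\theta-\bar P\|_\infty\le\bar c\varepsilon\quad(\theta\in\Sigma),\qquad \varrho\le\bar c\varepsilon.\tag{10}$$

By Assumption 3, $\bar P$ has full normal row rank. Clear its denominator, take the Smith form over $\mathbb R[s]$, and divide out the factors whose roots satisfy $|s|>1$. This gives a stable proper real matrix $R$ and a real polynomial $a$ with
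$$s^d\bar PR=aI.\tag{11}$$
The roots of $a$ are $0$ and the reciprocals of the follower's zeros in $|z|\ge1$. Let $m=\deg a$. None of these objects depends on $\varepsilon$ or $\Omega$.

*The feedback filter.* For a smooth symmetric $\chi\ge0$ on $\mathbb T$, let
$$\mathcal H_\chi(s)=\Big\langle\chi(\lambda)\frac{\lambda+s}{\lambda-s}\Big\rangle.\tag{12}$$
This function belongs to $\mathbb A$, has real part $\chi$ on $\mathbb T$, and satisfies $\operatorname{Re}\mathcal H_\chi(1/z)=\langle\chi\psi_z\rangle$. It is holomorphic off the support of $\chi$. At any fixed distance from that support, it and its derivative are bounded by $\bar c\langle\chi\rangle$.

For a small constant $c_0\le1$, define $\Gamma$ and $\tau$ by
$$\Gamma=e^{\tau\omega_*+1}=\frac{c_0}{\varepsilon L^{2m}}.$$
For small $\varepsilon$, we have $\tau>0$ and $\tau\omega_*+1\le L$. Choose $\chi\ge\mathbf 1_\Omega$, supported in a fixed closed neighborhood of $\mathbb K$ free of zeros, such that
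$$\langle\chi\psi_z\rangle\le\omega_*+1/\tau\qquad(z\in\mathcal Z_*).$$

Put $\sigma=e^{-\tau\mathcal H_\chi}$. Then $|\sigma|\le e^{-\tau}$ on $\Omega$, and $|\sigma|\ge1/\Gamma$ at the roots of $a$. Since $\infty\in\mathcal Z_*$, we also have $\tau\langle\chi\rangle\le L$. Lemma 4 therefore applies. With $\bar Q=Rb$,
$$I-s^d\bar P\bar Q=\sigma gI,\qquad \|\bar Q\|_\infty+\|g\|_\infty\le\bar c\,c_0/\varepsilon.$$

To pass to the model used by the algorithm, put
$$J=I+s^d(\hat P-\bar P)\bar Q,\qquad Q=\bar QJ^{-1}.$$
By (10), a sufficiently small $c_0$ gives $\|J-I\|_\infty\le1/2$ and $\varrho\|Q\|_\infty<1/2$. Direct substitution gives $E_Q=\sigma gJ^{-1}$. Uniform approximation of $Q$ by FIR filters now shows that
$$\beta\le\bar c\,e^{-\tau}/\varepsilon.$$

*The feedforward filter.* For small $\varepsilon$, the pseudoinverse $\hat P(\lambda)^\dagger$ is a continuous, uniformly bounded right inverse on $\mathbb K$. The set $\mathbb K$ has empty interior and connected complement in the plane. By Mergelyan's theorem, $\lambda^d\hat P(\lambda)^\dagger$ is a uniform limit on $\mathbb K$ of polynomials in $1/\lambda$. Symmetry allows real coefficients.

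The value in Step 4 is thus at most $\bar c\varrho\beta\le\bar ce^{-\tau}$. By Lemma 3, the follower's error is at most
$$\bar ce^{-\tau}=\bar c\,(e\varepsilon L^{2m}/c_0)^{1/\omega_*}.$$
Taking the maximum over the followers proves (9). ∎

We can now solve Problem 1 when all agents have the same small noise level.

**Theorem 3.** *Let Assumptions 1–5 hold, with all agents in the small-noise regime. If $\bar S$ has a nonreal eigenvalue, then*
$$\lim_{\varepsilon\to0}\frac{\varepsilon\ln(1/\Delta^*)}{\ln(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{\varepsilon\ln(1/\Delta_{\rm alg})}{\ln(1/\varepsilon)}=\frac1\kappa.\tag{13}$$

*Proof.* Let $\mathbb K$ be a small closed neighborhood of $\Lambda$ in $\mathbb T$. By Lemma 1, it contains $\Omega$ for small $\varepsilon$. For either error, (9) gives $\omega_*\ln(1/\Delta)=L+O(\ln L)$. Substitute $\omega_*=\kappa\varepsilon+o(\varepsilon)$. ∎

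**Remark 1 (What determines the exponent).** The constant $\kappa$ does not depend on the graph, on the followers' poles, or on the shapes of their noise polytopes. In particular, centralized LTI control cannot improve it.

**Remark 2 (Solvability).** Although $\kappa$ involves the true models, Algorithm 1 uses only the data. Steps 3 and 4 are convex, but we claim no bound on the FIR length they require. One may replace $\varrho$ by any upper bound of order $\varepsilon$. One may also replace $\Omega$ by a symmetric finite union of arcs in $\mathbb K$ that contains it. The upper bound in (9) then holds with the harmonic measure of the larger set.

### D. Effect of the Controller Order

Let $\Delta_k^*$ be the infimum of the error over admissible protocols with at most $k$ states in total. Define
$$\Phi(k)=k\ln\Big(2+\frac{L}{k\varepsilon}\Big).$$

**Theorem 4.** *Under the hypotheses of Theorem 3, there is a constant $k_0$ such that, for small $\varepsilon$ and $k_0\le k\le L/\varepsilon$,*
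$$c\,\Phi(k)\le\ln(1/\Delta_k^*)\le\bar c\,\Phi(k).\tag{14}$$
*A distributed protocol achieves the left inequality.*

Thus each fixed order $k\ge k_0$ gives an optimal error between two powers of $\varepsilon$. An order proportional to $L/\varepsilon$ is necessary and sufficient to obtain a fixed positive fraction of the exponent in (13).

*Proof.* The function $\Phi$ is increasing. Hence $\Phi(k)\ge k_0L$ once $L\ge k_0$.

*Right inequality.* We may assume $\Delta\le1/4$. Apply Lemma 2 to a true follower, with $\eta=c\varepsilon$. By part 2,
$$\eta(T_{11}-1)=\frac{2f_1}{1+f_1^2},$$
where $f_1$ is holomorphic for $|z|\ge1$, $|f_1|<1$ and $f_1(\infty)=0$. Consequently,
$$\max\{1,|T_{11}|\}\le\frac{4}{\eta|1+f_1^2|}.$$
Let $\mathsf h=\ln|T_{11}|$ on $\mathbb T$. We have $\langle\ln|1+f_1^2|\rangle=0$, and Jensen's inequality gives $\langle\mathsf h\rangle\ge0$. Therefore
$$\langle|\mathsf h|\rangle\le2\ln(4/\eta)\le\bar cL.\tag{15}$$

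For an arc $\mathcal I$ with midpoint $\lambda_c$, the average of $\ln|\lambda-\zeta|$ over $\mathcal I$ is
$$\ln(|\mathcal I|+|\lambda_c-\zeta|)+O(1),$$
uniformly in $\mathcal I$ and $\zeta\in\mathbb C$. For distant $\zeta$ this holds pointwise, and for nearby $\zeta$ it follows by integrating the logarithm.

The function $T_{11}$ has at most $\bar ck$ zeros and poles. Hence the averages of $\mathsf h$ over concentric arcs $\mathcal I\subseteq\mathcal J$ differ by at most $\bar ck\ln(2|\mathcal J|/|\mathcal I|)$.

By Lemma 1, choose $\mathcal I\subseteq\Omega$ with $|\mathcal I|=c\varepsilon\le\varepsilon$. Take $|\mathcal J|=\min\{1,L/k\}$. Part 3 of Lemma 2 and (15) yield
$$\ln\frac{\eta}{17\Delta}\le\frac{\bar cL}{|\mathcal J|}+\bar ck\ln\frac{2|\mathcal J|}{|\mathcal I|}\le\bar c\,\Phi(k).$$
Since $\ln(17/\eta)\le\bar cL$, the right inequality follows.

*Left inequality.* For small constants $c_1,c_2$, set $\nu=\lfloor c_2k\rfloor$, $\delta=c_1\min\{1,L/\nu\}$, and
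$$\sigma(s)=\prod_{j=1}^{n_0}\left[\frac{(1-\delta/2)(1-\lambda_js)}{1-(1-\delta)\lambda_js}\right]^\nu.$$
Each bracket has modulus at most $1$ on $\mathbb T$. On fixed small discs around the roots of $a$ in (11), each equals $1+O(\delta)$ and has derivative $O(\delta)$. Since $\nu\delta\le c_1L$, Lemma 4 applies with $\Gamma=\varepsilon^{-1/2}$ when $c_1$ is small.

Use (7) with $K=\bar K$, $\hat P=\bar P$ and $Q=F=Rb$. The loop gain is at most $\bar c\varepsilon^{1/2}L^{2m}\le1/2$. All filters are rational, and the protocol has at most $\bar c(\nu+1)$ states. This is at most $k$ if $c_2$ is small and $k_0$ is large.

By Lemma 1, $|\sigma|\le(\bar c\varepsilon/\delta)^\nu$ on $\Omega$. Moreover,
$$\ln\frac{\delta}{\bar c\varepsilon}\ge\frac14\ln\Big(2+\frac L{k\varepsilon}\Big).$$
Indeed, if $\nu\le L$, the left side is at least $L/2$ and the right side is at most $L/2$. If $\nu>L$, a small $c_2$ gives $\delta/(\bar c\varepsilon)\ge3L/(k\varepsilon)\ge2+L/(k\varepsilon)$.

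Lemma 3 now gives $\Delta\le\exp(L-c_2\Phi(k)/8)$. Taking $k_0\ge16/c_2$ finishes the proof. ∎

### E. Followers with a Fixed Noise Level

We now fix the followers' data and do not require their noise to be small. Consider the following property.

**(R)** Each follower has a local LTI controller, with inputs $x_i$, $y_i$ and a reference $r_i\in\mathbb R^q$, that stabilizes all of $\Sigma_i$ and satisfies $\|P_\theta(\lambda)-I\|<1$ for all $\theta\in\Sigma_i$ and $\lambda\in\Lambda$.

A robustly stabilizing controller with a $q$-copy internal model of $\bar S$, driven by $y_i-r_i$, has $P_\theta(\lambda)=I$ on $\Lambda$. Such controllers therefore give (R).

**Theorem 5.** *Let Assumptions 1, 2, 4 and 5 hold, and fix the followers' data.*

1. *If (R) holds, there are positive constants $\delta,\mu,\bar\mu,\bar c$ such that, for all leader data with $|\Omega|>0$ and $\Omega$ within distance $\delta$ of $\Lambda$,*
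$$\tfrac1{34}\,e^{-\bar\mu/|\Omega|}\le\Delta^*\le\bar c\,e^{-\mu/|\Omega|}.$$
*The upper bound is achieved by (7), with filter norms bounded independently of $\Omega$.*
2. *If $q=1$ and (R) fails, then $\Delta^*\ge1/\sqrt2$, however accurate the leader's data are.*

*Proof.* 1) The lower bound is Theorem 1 with $z=\infty$.

For the upper bound, compactness gives $\vartheta<1$ and $\delta>0$ such that $\|P_\theta-I\|\le\vartheta$ at all points of $\mathbb T$ within $3\delta$ of $\Lambda$. It also bounds $\|P_\theta-I\|_\infty$ uniformly in $\theta$. Fix $\nu\in(0,1)$ with $2\vartheta/(2-\nu)<1$.

Choose a smooth symmetric $\chi\ge\mathbf 1_\Omega$, supported within $2\delta$ of $\Lambda$, with $\langle\chi\rangle\le2|\Omega|$. For small $\mu>0$, put
$$\zeta=\frac{\mu}{|\Omega|}\mathcal H_\chi,\qquad \sigma=\frac{\nu e^{-\zeta}}{1-(1-\nu)e^{-\zeta}}.$$
Since $|e^{-\zeta}|\le1$,
$$|\sigma|\le e^{-\operatorname{Re}\zeta},\qquad |1-\sigma|\le\frac2{2-\nu}.$$

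By (12), the Taylor coefficients of $\zeta$ have modulus at most $4\mu$. Also $|\zeta|\le4\mu/\delta$ at points of $\mathbb T$ farther than $3\delta$ from $\Lambda$.

Let $g$ be the Taylor polynomial of degree $d-1$ of $1/\sigma=1+(e^\zeta-1)/\nu$. Then $\|g-1\|_\infty\le\bar c\mu$. Set
$$\hat P=I,\qquad Q=F=s^{-d}(1-\sigma g)I.$$
Near $\Lambda$, the loop gain is at most $2\vartheta/(2-\nu)+\bar c\mu$. Elsewhere on $\mathbb T$, it is at most $\bar c\mu$. A small $\mu$, independent of $\Omega$, keeps it below a fixed $\gamma<1$.

On $\Omega$, we have $\|E_Q\|=|\sigma g|\le2e^{-\mu/|\Omega|}$. Approximate $Q$ uniformly by an FIR filter and apply Lemma 3.

2) Suppose an admissible protocol has $\Delta<1/\sqrt2$. By Lagrange interpolation and observability, there is a real FIR filter $\Psi$ with $\Psi(\lambda_j)=\mathbf r_j/(\bar H\mathbf r_j)$ for every $j$.

Construct a local controller for follower $i$ from the whole protocol and fixed consistent models of the other followers. Feed its leader inputs $(x_0,y_0)$ with $(\Psi r_i,\bar H\Psi r_i)$. This controller stabilizes all of $\Sigma_i$. The argument for (4) gives $|P_\theta(\lambda_j)-1|\le\sqrt2\Delta<1$. Thus (R) holds. ∎

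**Remark 3 (Online noise).** The protocols in Theorem 3 obtain their accuracy through high gain. This is unavoidable. In that regime, Corollary 1 shows that a linear protocol whose measurement-noise gains are $O(\varepsilon^{-b})$, with $b>0$, has
$$\ln(1/\Delta)\le(b+o(1))\,\frac{L}{\kappa\varepsilon},$$
even if it is time-varying. Theorem 5 shows that bounded filters still give an error exponentially small in $1/|\Omega|$.

**Remark 4 (Comparison).** Unlike [3]–[5], the present design needs no leader model. Like [5], and unlike [4], it measures the followers' outputs online.

The internal model principle says that zero error cannot be attained over an interval of frequencies. Theorem 1 shows that LTI protocols cannot even approach it. The waterbed inequalities of [11]–[13] give a positive error once a sensitivity bound is prescribed. Here the real polytopic uncertainty supplies the obstruction by itself, despite state measurement, feedforward and cooperation.

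## IV. Numerical Examples

Both examples are evaluated in closed form.

*1) The network of [4].* Its leader is
$$\bar S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \bar H=\begin{bmatrix}1&0\end{bmatrix}.$$
Record at least two transitions from $x_0(0)=[1\ 0]^\top$. Let the process-noise bound be $[-\varepsilon,\varepsilon]^2$, with $\varepsilon<1$, and let the realized leader noise be zero. The data then determine each entry of $S$ to within $\varepsilon$.

A pair of unit-circle eigenvalues $\lambda,\bar\lambda$ requires $\det S=1$ and $\operatorname{tr}S=2\operatorname{Re}\lambda$. Every trace in $[-2\varepsilon,2\varepsilon]$ is attained by
$$S=\begin{bmatrix}t&1-t^2\\-1&t\end{bmatrix},\qquad |t|\le\varepsilon.$$
Hence $|\Omega|=(2/\pi)\arcsin\varepsilon$.

Among the six followers of [4], the only finite zero is $-1$. Thus $\mathcal Z_*=\{\infty\}$ and $\kappa=2/\pi$. With the followers in the small-noise regime,
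$$\Delta^*=\varepsilon^{(\pi/2+o(1))/\varepsilon}.$$

Adding a follower with one real unstable zero $z$ leaves the exponent unchanged, because $\psi_z(\pm\mathrm i)=(z^2-1)/(z^2+1)<1$. Adding one with zeros $\pm2\mathrm i$ multiplies $\kappa$ by $5/3$.

*2) Sharpness at a fixed noise level.* Consider one follower $x(t+1)=u(t)$, $y=(1+\delta)x$. Suppose its state equation is known and its output data leave $|\delta|\le\eta\le1/2$. Let $0<|\Omega|<1$, and take $\alpha$ from (5). We show that
$$\tfrac1{34}\,\alpha^{1/|\Omega|}\le\Delta^*\le\bar c\,\alpha^{1/|\Omega|},$$
where $\bar c$ depends only on $n_0$.

The lower bound is Theorem 1. Since $u=0$ has error $1$, we may assume $2\alpha^{1/|\Omega|}\le1/3$ for the upper bound.

Choose a real polynomial $\sigma(s)$ with
$$\|\sigma\|_\infty<1,\qquad \sigma(0)=\alpha,\qquad |\sigma|\le2\alpha^{1/|\Omega|}\ \text{on }\Omega.$$
A Fejér mean of $\gamma e^{-\tau\mathcal H_\chi}$ has these properties when $\gamma<1$ is close to $1$, $\chi\ge\mathbf 1_\Omega$ has mean close to $|\Omega|$, and $\tau$ is chosen to give $\sigma(0)=\alpha$.

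With $\phi$ from (6), the function $T=\phi^{-1}(\sigma)$ is rational and stable, and equals $1$ at $z=\infty$. Use
$$u=z(T-1)(y-x)+z^{-d}Fy_0.$$
This protocol is admissible because $\eta(T-1)\in\mathcal D$.

By Mergelyan's theorem, $z^{-d-1}F$ can be made arbitrarily close to $1$ on $\Omega$. The transfer function from $y_0$ to $e$ then approaches, on $\Omega$,
$$\frac{(1+\delta)(1+f_1^2)}{1-2(\delta/\eta)f_1+f_1^2}-1,\qquad f_1=\frac{\sigma-\alpha}{1-\alpha\sigma}.$$
As a function of $\sigma$, this expression vanishes at $0$. For $|\sigma|\le1/3$, we have $|f_1|<0.56$, and the denominator has modulus at least $(1-|f_1|)^2$. The Schwarz lemma bounds the expression by an absolute constant times $|\sigma|$, which proves the claim.

## V. Conclusions

For stabilizable, nonresonant followers and a leader with a nonreal unit-circle pole, small polytopic noise in all the data gives the optimal LTI synchronization error $\varepsilon^{(1+o(1))/(\kappa\varepsilon)}$. The exponent is set by the leader's data and the followers' unstable zeros, and a distributed convex design attains it.

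The lower bounds concern linear protocols and do not restrict nonlinear adaptation. The logarithmic factor in (9), the exact constants in Theorems 4 and 5, and the extension of the dichotomy to several outputs remain open.

## References

[1] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[2] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, 2011.

[3] J. Jiao, H. J. van Waarde, H. L. Trentelman, M. K. Camlibel, and S. Hirche, "Data-driven output synchronization of heterogeneous leader-follower multi-agent systems," in *Proc. IEEE Conf. Decision and Control*, 2021.

[4] Y. Li, W. Liu, J. Sun, G. Wang, L. Xie, and J. Chen, "Data-driven polytopic output synchronization of heterogeneous multi-agent systems from noisy data," arXiv:2307.07128, 2023.

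[5] W. Liu, Y. Li, J. Sun, G. Wang, K. You, L. Xie, and J. Chen, "Data-driven internal model control for output regulation," arXiv:2505.09255, 2025.

[6] A. Bisoffi, W. Liu, Z. Hu, and C. De Persis, "Output regulation via input-output data," arXiv:2605.22562, 2026.

[7] A. Serrani, A. Isidori, and L. Marconi, "Semi-global nonlinear output regulation with adaptive internal model," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[8] R. Marino and P. Tomei, "Output regulation for linear systems via adaptive internal model," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[9] M. Steinbuch, "Repetitive control for systems with uncertain period-time," *Automatica*, vol. 38, 2002.

[10] G. Pipeleers, B. Demeulenaere, J. De Schutter, and J. Swevers, "Robust high-order repetitive control: Optimal performance trade-offs," *Automatica*, vol. 44, 2008.

[11] B. A. Francis and G. Zames, "On $H^\infty$-optimal sensitivity theory for SISO feedback systems," *IEEE Trans. Autom. Control*, vol. 29, 1984.

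[12] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[13] S. Boyd and C. A. Desoer, "Subharmonic functions and performance bounds on linear time-invariant feedback systems," *IMA J. Math. Control Inf.*, vol. 2, 1985.

[14] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[15] C. E. Garcia and M. Morari, "Internal model control. 1. A unifying review and some new results," *Ind. Eng. Chem. Process Des. Dev.*, vol. 21, 1982.

[16] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital.* (4), vol. 1, 1968.
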